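# Sharp Limits on Modelling Linear Matrix Inequalities by Robust Convex Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which linear matrix inequalities (LMIs) can be modelled by the robust convex polynomial problems for which Chuong and Vicente-Pérez obtained stable exact conic relaxations. The uncertainty enters affinely. We allow auxiliary variables and convex polynomials of any degree, and we assume no constraint qualification. We prove that the cone of positive semidefinite $n\times n$ matrices cannot be modelled with uncertainty sets described by LMIs of size less than $n$. For a generic affine section of this cone, size $n-1$ suffices if and only if the rank-one matrices of the section form a real algebraic set. In that case one convex quadratic constraint is enough, and $n-1$ is optimal if the section has infinitely many rank-one matrices. We also characterize the strictly feasible $3\times3$ LMIs that can be modelled under ellipsoidal uncertainty, and the strictly feasible LMIs of any size that can be modelled under polytopic uncertainty.

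**Keywords** Robust optimization · convex polynomial · linear matrix inequality · ellipsoidal uncertainty · extended formulation

**Mathematics Subject Classification** 90C17 · 90C22 · 90C25 · 14P10

## 1 Introduction

Robust optimization protects a decision against every realization of the data in a prescribed uncertainty set. Its practical value rests on classes of problems whose robust counterparts reduce to semidefinite programming (SDP) or to second-order cone programming (SOCP) [3, 10]. It is therefore useful to know how much such a class can express.

Chuong and Vicente-Pérez [6] treated constraints that are convex polynomials in the decision variable and affine in the uncertain parameter. They showed that a conic relaxation is exact for all convex polynomial objectives precisely when a characteristic cone is closed. Their relaxation is an SDP for SOS-convex data under spectrahedral uncertainty, and an SOCP for separable convex quadratic data under ellipsoidal uncertainty.

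Through auxiliary variables, this framework extends to projections of robust feasible sets. We ask how far that extension reaches. An LMI $A(x)\succeq0$ of size $n$ is trivially a robust linear constraint whose uncertainty set is given by an LMI of size $n$. The issue is whether polynomial data can make up for a simpler uncertainty set, such as an ellipsoid.

For affine data this is the well-studied question of conic lifts [8]. Fawzi [7] proved that the $3\times3$ positive semidefinite cone has no SOCP description. Averkov [1] proved that the $n\times n$ cone needs blocks of size $n$, and Saunderson [14] extended the obstruction to cones with short chains of faces. Averkov [2] also classified the linear sections of the $3\times3$ cone that have SOCP descriptions, and Scheiderer [15, 16] found large classes of sets that have them. These results do not settle the polynomial case. We show that convex quadratic data can beat the known lower bounds, and that the answer depends on the hyperplane by which the cone is cut.

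Let $\omega(S)$ be the least block size needed in the uncertainty sets of a robust convex polynomial model of $S$. The precise definition is in Section 2. Our contributions are as follows.

(i) We prove a local-to-global principle for sets with $\omega(S)\le k$. Roughly, a valid inequality that is tight at $k$ suitably chosen points of an algebraic arc in $S$ must hold along the whole real curve, even outside $S$. It follows that the $n\times n$ positive semidefinite cone has $\omega=n$.

(ii) For a generic affine section $S$ of that cone, we prove that $\omega(S)\le n-1$ exactly when the rank-one matrices of $S$ form a real algebraic set. If there are infinitely many of them, this determines $\omega(S)$.

(iii) Without genericity, we characterize the strictly feasible $3\times3$ LMIs that can be modelled under ellipsoidal uncertainty. We also show that a strictly feasible LMI of any size can be modelled under polytopic uncertainty exactly when its solution set is defined by finitely many convex quadratic inequalities.

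The combinatorial step in (i) is adapted from [1, 7, 14]. The new ingredient is a parity argument for the real points of a lifted curve.

Section 2 proves the lower bounds and the matching construction under spectrahedral uncertainty. Section 3 treats ellipsoidal and polytopic uncertainty.

## 2 Robust Convex Polynomial Models under Spectrahedral Uncertainty

We first fix notation. The space $\mathbb S^n$ of real symmetric $n\times n$ matrices carries the trace inner product, and $\mathbb S^n_+$ is its positive semidefinite cone. Throughout, $n\ge2$. Norms are Euclidean or Frobenius norms, and $C^*$ is the dual of a cone $C$. A *curve* is an irreducible complex affine algebraic curve. Every infinite subset of a curve is Zariski dense in it.

A convex polynomial that is constant on a segment with direction $\delta\neq0$ is constant on the line through that segment. By [12, Theorem 8.6], it is then invariant under all translations along $\delta$.

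A set *has order $k$* if it equals $\{v\mid \exists u,\ M(v,u)\succeq0\}$, where $M$ is affine and block diagonal with blocks of size at most $k$. For cones we require $M$ to be linear. Polytopes have order 1. Ellipsoids and their finite intersections have order 2.

**Robust convex polynomial models.** As in [6], consider

$$F:=\{z\in\mathbb R^N\mid g_j(z,v_j)\le0,\ \forall v_j\in\mathcal V_j,\ j=1,\dots,m\}.\tag{1}$$

Here each $\mathcal V_j$ is nonempty, convex and compact, $g_j$ is a polynomial that is affine in $v_j$, and $g_j(\cdot,v_j)$ is convex for every $v_j\in\mathcal V_j$.

We define $\omega(S)$ as the least $k\ge1$ such that $S$ is an affine image of a set (1) in which all $\mathcal V_j$ have order $k$. If there is no such $k$, we put $\omega(S):=\infty$. There is no bound on $N$, $m$, the degrees or the number of blocks. Affine images, affine preimages and sections by affine subspaces do not increase $\omega$. The solution set of an LMI of size $n$ has $\omega\le n$.

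The first lemma is an infinite version of the argument in [1, 7, 14]. Its part (i) is standard (cf. [8, 15]).

**Lemma 2.1** *Let $C$ be a cone of order $k$.*

(i) *The cone $C^*$ has order $k$.*

(ii) *Let $y_t\in C$ for $t$ in an infinite set $I$. There is an infinite $J\subset I$ such that any $g\in C^*$ that annihilates $y_t$ for $k$ indices $t\in J$ does so for all $t\in J$.*

*Proof* Let $M$ describe $C$, and let $L$ be the span of $P:=\{(y,u)\mid M(y,u)\succeq0\}$. The kernel of a block at a relative interior point of $P$ lies in its kernel at every point of $L$. After removing these kernels, we may assume that $M$ is strictly feasible on $L$. By conic duality, $g\in C^*$ if and only if there is a block diagonal $G\succeq0$ with

$$\langle g,y\rangle=\langle G,M(y,u)\rangle\quad\text{for all }(y,u)\in L.\tag{2}$$

This proves (i).

For (ii), choose $u_t$ with $(y_t,u_t)\in P$. Fix a block, and let $U_t$ be the range of that block of $M(y_t,u_t)$. Choose an infinite $I'\subset I$ for which $U:=\sum_{t\in I'}U_t$ has the least dimension. A proper subspace of $U$ then contains $U_t$ for only finitely many $t\in I'$.

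We can therefore pick distinct $t_1,t_2,\ldots\in I'$ so that $U_{t_i}$ lies in no proper subspace of $U$ that is a sum, possibly empty, of its predecessors. When we add any $k$ of these spaces in increasing order, the dimension rises at each step until $U$ is reached. Since $\dim U\le k$, any $k$ of them span $U$.

Repeat this selection for each block, and call the final index set $J$. By (2), $\langle g,y_t\rangle=0$ means that each block of $G$ vanishes on the corresponding $U_t$. This gives (ii). □

Call an affine function *valid* if it is nonnegative on $S$. The next lemma removes the need for a constraint qualification.

**Lemma 2.2** *Let $S\ne\emptyset$ and $\omega(S)\le k$. Then $S=\pi(F)$ for an affine map $\pi$ and a convex semialgebraic set $F\subset\mathbb R^N$. Moreover, there is a closed convex cone $\mathcal G$ of convex polynomials of bounded degree such that:*

(i) *every $g\in\mathcal G$ is nonpositive on $F$;*

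(ii) *$\mathcal G^*$ has order $k$;*

(iii) *every valid $\ell$ has a multiplier, that is, some $g\in\mathcal G$ with $\ell\circ\pi+g\ge0$ on $\mathbb R^N$.*

*Proof* Take a model (1), add the constraint $-1\le0$, and restrict all data to the affine hull of $F$. Then $F$ has an interior point $\bar z$. Let $\mathcal G_0$ be the convex cone generated by the polynomials $g_j(\cdot,v_j)$, and let $\mathcal G$ be its closure. Clearly (i) holds.

The cone $\mathcal G_0$ is a linear image of the product of the cones generated by $\{1\}\times\mathcal V_j$. Since $\mathcal V_j$ is bounded, each such cone is described by homogenizing the LMI of $\mathcal V_j$ and requiring the new variable to be nonnegative. Hence $\mathcal G_0$ has order $k$, and so does $\mathcal G^*=\mathcal G_0^*$.

If $g\in\mathcal G$ and $g(\bar z)=0$, then convexity and (i) force $g$ to vanish near $\bar z$, so $g=0$. Thus $\mathcal B:=\{g\in\mathcal G\mid g(\bar z)=-1\}$ is a compact convex base of $\mathcal G$. The single robust constraint $g(z)\le0$, $\forall g\in\mathcal B$, defines $F$ and satisfies the Slater condition.

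By [6, Theorem 2.1 and Remark 2.1(b)], for each convex polynomial $f$ that is bounded below on $F$ there is then some $g\in\mathbb R_+\mathcal B$ with $f+g\ge\inf_Ff$ on $\mathbb R^N$. Taking $f:=\ell\circ\pi$ gives (iii). □

We now prove the main obstruction.

**Theorem 2.1 (Valid inequalities along algebraic curves)** *Let $S\subset\mathbb R^p$ satisfy $\omega(S)\le k$. Let $\Gamma\subset\mathbb C^p$ be a curve, and let $I\subset\Gamma\cap S$ be infinite.*

(i) *For each $x_0\in S$ there is an infinite $J\subset I$ such that every valid function vanishing at $x_0$ and at $k$ points of $J$ vanishes on $\Gamma$.*

(ii) *There is an infinite $J\subset I$ such that every valid function vanishing at $k$ points of $J$ is nonnegative at all but finitely many real points of $\Gamma$.*

*Proof* Take $F,\pi,\mathcal G$ from Lemma 2.2. By semialgebraic choice, there is a semialgebraic map $t\mapsto z_t$ from $\Gamma\cap S$ to $F$ with $\pi(z_t)=t$. If $g$ is a multiplier of $\ell$, then

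$$z\in F,\quad \ell(\pi(z))=0\quad\Longrightarrow\quad g(z)=0.\tag{3}$$

We will apply Lemma 2.1(ii) to $C:=\mathcal G^*$, whose dual is $\mathcal G$.

(i) Choose $z^0\in F$ over $x_0$, and put $m_t:=(z^0+z_t)/2$. Let $J$ be given by Lemma 2.1 for the functionals $g\mapsto-g(m_t)$. Let $\ell$ be as in the statement, with multiplier $g$. By (3), $g(m_t)=0$ for $k$ indices in $J$, and hence for all $t\in J$.

The convex function $g$ is nonpositive on $[z^0,z_t]$ and zero at the midpoint. It therefore vanishes on this segment, and so on its affine hull. There $\ell\circ\pi$ is nonnegative, hence constant. Thus $\ell(t)=\ell(x_0)=0$ for all $t\in J$, and $\ell$ vanishes on $\Gamma$.

(ii) For $J\subset I$, let $\mathcal G_J$ be the set of all multipliers of valid functions that vanish at $k$ points of $J$. Let $\pi_0$ be the linear part of $\pi$. Consider pairs $(J,E)$ with $J\subset I$ infinite and $E$ a subspace of $\ker\pi_0$. Call such a pair *admissible* if every $g\in\mathcal G_J$ vanishes at all $z_t$, $t\in J$, and is invariant along $E$. Admissibility is preserved when $J$ is replaced by an infinite subset.

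By (3) and Lemma 2.1 for the functionals $g\mapsto-g(z_t)$, some pair $(J,\{0\})$ is admissible. Choose an admissible pair $(J,E)$ with $\dim E$ maximal.

Let $\hat z_t$ be the orthogonal projection of $z_t$ onto $E^\perp$. Then $\pi(\hat z_t)=t$, and $g(\hat z_t)=0$ for $g\in\mathcal G_J$ and $t\in J$. The points $\hat z_t$ lie in a semialgebraic set of dimension one, whose Zariski closure also has dimension one [5, Section 2.8]. After shrinking $J$, we may thus assume that the Zariski closure of $\{\hat z_t\mid t\in J\}$ is a curve $\widetilde\Gamma$.

This curve is invariant under complex conjugation and lies in the complexification of $E^\perp$. Every $g\in\mathcal G_J$ vanishes on it. The map $\pi:\widetilde\Gamma\to\Gamma$ is nonconstant, so all but finitely many points of $\Gamma$ have the same number $D\ge1$ of preimages.

*We claim that $D$ is odd.* Suppose that it is even. The nonreal preimages of a real point come in conjugate pairs. After discarding finitely many $t\in J$, we therefore find a second real point $z'_t\ne\hat z_t$ of $\widetilde\Gamma$ over each $t\in J$. Put $m_t:=(\hat z_t+z'_t)/2$ and

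$$y_t(g):=g(\hat z_t)+g(z'_t)-2g(m_t).$$

All members of $\mathcal G$ are convex on $\mathbb R^N$, so $y_t\in\mathcal G^*$, whether or not $z'_t$ belongs to $F$.

Let $J'\subset J$ be given by Lemma 2.1 for these functionals. Let $\ell$ be valid and vanish at $k$ points of $J'$, and let $g$ be a multiplier of $\ell$. At each of these $k$ points,

$$0\le y_t(g)=-2g(m_t)\le2\ell(\pi(m_t))=2\ell(t)=0.$$

Hence $y_t(g)=0$ for all $t\in J'$ and all $g\in\mathcal G_{J'}$.

Fix $t\in J'$. Every $g\in\mathcal G_{J'}$ vanishes at $\hat z_t$, $m_t$ and $z'_t$, and so on the segment $[\hat z_t,z'_t]$. It is therefore invariant along $\delta:=z'_t-\hat z_t$. Since $0\neq\delta\in E^\perp\cap\ker\pi_0$, the admissible pair $(J',E+\mathbb R\delta)$ contradicts maximality. This proves the claim.

As $D$ is odd, all but finitely many real points $x\in\Gamma$ have a real preimage $z\in\widetilde\Gamma$. If a valid $\ell$ vanishes at $k$ points of $J$ and has multiplier $g$, then $\ell(x)=\ell(\pi(z))+g(z)\ge0$. □

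**Remark 2.1** Two comments on the hypotheses are in order.

(a) If the data in (1) are affine in $z$, then $\ell\circ\pi+g$ is constant. The conclusion of (ii) then strengthens to $\ell=0$ on $\Gamma$. This is the obstruction of [1, 7].

(b) The polynomials cannot be replaced by convex analytic functions. The inequality $\sqrt{1+x_1^2}\le x_2$ describes a set bounded by one branch of a hyperbola, and each tangent inequality fails on the other branch.

**Corollary 2.1 (Lower bounds from rank-one matrices)** *Let $S\subset\mathbb S^n_+$. Let $\Gamma$ be a curve of symmetric matrices of rank at most one with infinitely many points in $S$. Suppose that, for each real $w\ne0$, the function $X\mapsto w^\top Xw$ is not identically zero on $\Gamma$. Then $\omega(S)\ge n-1$. If $\Gamma$ also contains infinitely many real negative semidefinite matrices, then $\omega(S)\ge n$.*

*In particular, $\omega(S)\ge n$ if $S$ contains a neighbourhood in $\mathbb S^n_+$ of a rank-one matrix. Hence $\omega(\mathbb S^n_+)=n$.*

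*Proof* Any $n-1$ real points of $\Gamma$ have a common kernel vector $w\neq0$. The function $w^\top Xw$ is valid, vanishes at these points, and has only finitely many zeros on $\Gamma$. Theorem 2.1(i) therefore excludes $\omega(S)\le n-2$. Under the additional hypothesis, the function is negative at infinitely many real points of $\Gamma$, so Theorem 2.1(ii) excludes $\omega(S)\le n-1$.

For the last assertion, write the given matrix as $aa^\top$. Put $u(s):=T(1,s,\dots,s^{n-1})^\top$, where $T$ is invertible and $u(1)=a$. Now use the curve parameterized by $s\,u(s)u(s)^\top$. □

**Affine sections of the semidefinite cone.** Every section of $\mathbb S^n_+$ by an affine subspace that avoids the origin has the form

$$S=\{X\in\mathbb S^n_+\mid\langle B,X\rangle=1,\ \langle Q_i,X\rangle=0,\ i=1,\dots,c\},\tag{4}$$

with $c\ge0$. Put

$$b(u):=u^\top Bu,\qquad\mathcal Y:=\{u\in\mathbb R^n\mid\|u\|=1,\ u^\top Q_iu=0,\ i=1,\dots,c\}.$$

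The set of rank-one matrices of $S$ is

$$R=\{uu^\top/b(u)\mid u\in\mathcal Y,\ b(u)>0\}.$$

Corollary 2.1 shows that trouble arises when the Zariski closure of $R$ leaves $\mathbb S^n_+$. The next theorem goes in the opposite direction.

**Theorem 2.2 (Quadratic models with smaller blocks)** *Let $S$ be given by (4). Suppose that $b$ has no zero on $\mathcal Y$ and that $R$ is a real algebraic set. Then $S$ is a projection of the feasible set of one robust convex quadratic constraint, whose uncertainty set is a bounded spectrahedron with blocks of size at most $n-1$.*

*Proof* Put $\varphi(Y):=\operatorname{tr}Y-\lambda_{\max}(Y)$. This function is concave and positively homogeneous. On $\mathbb S^n_+$ it is nonnegative, and it vanishes exactly at the matrices of rank at most one. For $0<\eta<1$, define the convex cone

$$\mathcal K_\eta:=\{Y\succeq0\mid\varphi(Y)\ge\eta\operatorname{tr}Y\}.$$

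*Step 1: the uncertainty set.* Choose $\varepsilon\in(0,1)$ with $\varepsilon^2\le\eta(1-\varepsilon)^2$ and a finite $\varepsilon$-net $H$ of the unit sphere. Let $\mathcal V_\eta$ consist of all $W\in\mathbb S^n$ of trace one that are positive semidefinite on $h^\perp$ for every $h\in H$. This spectrahedron has blocks of size at most $n-1$, and it contains $ww^\top$ for every unit vector $w$.

Let $W\in\mathcal V_\eta$ have eigenvalues $\mu_1\le\dots\le\mu_n$ and orthonormal eigenvectors $e_i$. Take $h\in H$ within $\varepsilon$ of $e_2$, and put $h_i:=h^\top e_i$. Testing $W$ on $h_2e_1-h_1e_2\in h^\perp$ gives $\mu_1h_2^2+\mu_2h_1^2\ge0$. Hence $\mu_2\ge0$ and $\mu_1\ge-\eta\mu_2$.

It follows that $1=\operatorname{tr}W\ge(1-\eta)\mu_n$, so $\mathcal V_\eta$ is bounded. It also follows that $W\succeq\mu_2(I_n-(1+\eta)e_1e_1^\top)$. Since $\lambda_{\max}(Y)\le(1-\eta)\operatorname{tr}Y$ on $\mathcal K_\eta$, we obtain

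$$\langle W,Y\rangle\ge0\quad\text{for all }W\in\mathcal V_\eta,\ Y\in\mathcal K_\eta.\tag{5}$$

*Step 2: a positive weight on the sphere.* Write $R=\{\rho=0\}$, where $\rho$ is a polynomial of degree at most $e$, with $e\ge1$. The form

$$f_0(u):=\big(b(u)^e\rho(uu^\top/b(u))\big)^2+\sum_{i=1}^c(u^\top Q_iu)^{2e}$$

vanishes at a unit vector $u$ exactly when $u\in\mathcal Y$ and $b(u)>0$. Consider the compact set

$$\widehat S:=\{\widehat X\succeq0\mid\operatorname{tr}\widehat X=1,\ \langle B,\widehat X\rangle\ge0,\ \langle Q_i,\widehat X\rangle=0,\ i=1,\dots,c\}.$$

Because $b$ has no zero on $\mathcal Y$, the functions $\varphi$ and $\langle B,\cdot\rangle$ have no common zero on $\widehat S$. So there is $\eta_1\in(0,1)$ with

$$\max\{\varphi(\widehat X),\langle B,\widehat X\rangle\}\ge\eta_1\quad\text{on }\widehat S.\tag{6}$$

Let $\Omega$ be the compact semialgebraic set of pairs $(\widehat X,u)$ with $\widehat X\in\widehat S$, $\|u\|=1$ and $uu^\top\preceq n\widehat X$. On $\Omega$, the equality $\varphi(\widehat X)=0$ implies $\widehat X=uu^\top$, and hence $f_0(u)=0$. By the Łojasiewicz inequality [5, Corollary 2.6.7], some positive power $f$ of $f_0$ satisfies

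$$0\le f(u)\le C_1\varphi(\widehat X)\quad\text{on }\Omega.\tag{7}$$

Since $b>0$ at the unit zeros of $f$, we may scale $f$ and $C_1$ so that $\beta:=b+f$ is positive on the unit sphere.

*Step 3: the auxiliary variable.* Reznick [11] proved that a positive definite form becomes a sum of squares after multiplication by any sufficiently high power of $\|u\|^2$. Apply this to a form that agrees on the sphere with $\beta-\varepsilon'$, for a small $\varepsilon'>0$, and add back $\varepsilon'$ times a power of $\|u\|^2$. The result has a positive definite Gram matrix. Thus, for large $r$,

$$\beta(u)=\|\psi(u)\|^2=q(u)\quad\text{for }\|u\|=1,$$

where the entries of $\psi$ are a basis of the forms of degree $2r-1$, and $q$ is a form of degree $2r$. For unit $u$, define

$$Z(u):=\psi(u)u^\top/\beta(u),\qquad\text{so that}\qquad Z(u)^\top Z(u)=uu^\top/\beta(u).$$

Let $\mathcal Z$ be the affine hull of these matrices, and let $\mathcal Z_0$ be its direction space.

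We claim that $\mathcal Z_0$ contains no matrix of rank one. Let $\Delta=\sum_i\alpha_iZ(u_i)$ with $\sum_i\alpha_i=0$. On forms of degree $2r$, define $\Lambda(h):=\sum_i\alpha_ih(u_i)/\beta(u_i)$. Then $\Lambda(q)=0$.

Suppose that $\Delta$ vanishes on a hyperplane $a^\perp$. Then $\Lambda$ annihilates all products $\psi_j(u)\,w^\top u$ with $w\perp a$. These products span the forms of degree $2r$ that vanish at $a$, so $\Lambda$ is a multiple of evaluation at $a$. As $q(a)>0$, we get $\Lambda=0$ and $\Delta=0$. This proves the claim. By compactness, there is $\eta_0\in(0,1)$ with

$$\Delta^\top\Delta\in\mathcal K_{\eta_0}\quad\text{for all }\Delta\in\mathcal Z_0.\tag{8}$$

*Step 4: lifting the points of $S$.* We show that, for some $\eta\in(0,\eta_0]$, every $X\in S$ admits $\bar Z\in\mathcal Z$ with $X-\bar Z^\top\bar Z\in\mathcal K_\eta$. All constants below are positive and independent of $X$.

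Put $\tau:=\operatorname{tr}X>0$ and $\widehat X:=X/\tau\in\widehat S$, and take a spectral decomposition $\widehat X=\sum_i\lambda_ie_ie_i^\top$. Let $u:=\sum_i\pm\sqrt{\lambda_i}\,e_i$ with independent uniform signs. Then $(\widehat X,u)\in\Omega$ by the Cauchy–Schwarz inequality, and $\mathbb E\,uu^\top=\widehat X$. Define

$$\kappa:=\mathbb E\,\beta(u)=\frac1\tau+\mathbb Ef(u),\qquad\bar Z:=\frac1\kappa\,\mathbb E[\beta(u)Z(u)]\in\mathcal Z,$$

$$\Sigma:=\frac1\kappa\,\mathbb E\big[\beta(u)(Z(u)-\bar Z)^\top(Z(u)-\bar Z)\big]=\frac{\widehat X}{\kappa}-\bar Z^\top\bar Z.$$

By (8), $\Sigma\in\mathcal K_{\eta_0}$. Moreover,

$$X-\bar Z^\top\bar Z=\Sigma+\theta\widehat X,\qquad\theta:=\frac\tau\kappa\,\mathbb Ef(u).$$

The number $\kappa$ lies between the minimum and the maximum of $\beta$ on the sphere. So (7) gives $0\le\theta\le C_2\tau\varphi(\widehat X)$.

Choose a matrix $\Theta$ with $\Theta\psi(u)=\|u\|^{2r-2}u$. The map $\Psi(Z):=\Theta Z/\operatorname{tr}(\Theta Z)$ sends $Z(u)$ to $uu^\top$. It is Lipschitz on the compact convex hull of the matrices $Z(u)$, where its denominator is positive. Therefore

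$$\operatorname{tr}\Sigma\ge\gamma\,\mathbb E\|uu^\top-\Psi(\bar Z)\|^2\ge\gamma\,\mathbb E\|uu^\top-\widehat X\|^2=\gamma(1-\|\widehat X\|^2)\ge\gamma\,\varphi(\widehat X)$$

for a constant $\gamma$.

If $\varphi(\widehat X)\ge\eta_1$, then $\Sigma+\theta\widehat X\in\mathcal K_{\min\{\eta_0,\eta_1\}}$. Otherwise (6) gives $\tau\le1/\eta_1$, so $\theta\le C_3\operatorname{tr}\Sigma$. In that case,

$$\varphi(\Sigma+\theta\widehat X)\ge\varphi(\Sigma)\ge\eta_0\operatorname{tr}\Sigma\ge\frac{\eta_0}{1+C_3}\operatorname{tr}(\Sigma+\theta\widehat X).$$

Thus $\eta:=\min\{\eta_1,\eta_0/(1+C_3)\}$ works.

*Step 5: the model.* Let $X$ range over the affine space in (4) and $Z$ over $\mathcal Z$. Impose

$$\langle W,Z^\top Z-X\rangle\le0,\quad\forall W\in\mathcal V_\eta.$$

Each of these quadratic functions is convex by (5) and (8). By Step 4 and (5), every $X\in S$ extends to a feasible pair. Conversely, the choices $W=ww^\top$ show that every feasible pair satisfies $X\succeq Z^\top Z\succeq0$. □

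Call $(Q_1,\dots,Q_c)$ *transversal* if $Q_1u,\dots,Q_cu$ are linearly independent for every nonzero $u\in\mathbb C^n$ with $u^\top Q_iu=0$ for all $i$. By Bertini's theorem, this holds outside a proper algebraic set of tuples.

**Proposition 2.1** *In (4), let $(Q_1,\dots,Q_c)$ be transversal with $c\le n-2$. If $b(u_+)>0$ for some $u_+\in\mathcal Y$, then $R$ is infinite and $\omega(S)\ge n-1$. If also $b(u_-)<0$ for some $u_-\in\mathcal Y$, then $\omega(S)=n$ and $R$ is not algebraic.*

*Proof* Mark the projective point $[u_+]$, and also $[u_-]$ in the second case. The real quadrics through the marked points have no other common complex zero, and their tangent hyperplanes at a marked point are arbitrary. By Bertini's theorem, we can append $n-2-c$ of them to $(Q_1,\dots,Q_c)$ and keep transversality.

The common zero set $\Gamma_0\subset\mathbb P^{n-1}(\mathbb C)$ is then a smooth one-dimensional complete intersection of quadrics. Hence it is irreducible and lies in no hyperplane [9, Exercises II.8.4 and III.5.5]. By smoothness, each marked point lies on a real arc of $\Gamma_0$.

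Let $\Gamma$ be the Zariski closure of the image of $\Gamma_0\setminus\{b=0\}$ under the injective map $[u]\mapsto uu^\top/b(u)$. The arc through $[u_+]$ gives infinitely many points of $R$. In the second case, the arc through $[u_-]$ gives infinitely many negative semidefinite points. These lie in the Zariski closure of $R$ but not in $R$. Corollary 2.1 completes the proof. □

The two directions meet for generic data.

**Theorem 2.3 (Characterization for generic sections)** *Let $S$ be given by (4), where $(Q_1,\dots,Q_c)$ and $(Q_1,\dots,Q_c,B)$ are transversal. Then the following statements are equivalent:*

(i) *$\omega(S)\le n-1$.*

(ii) *$R$ is a real algebraic set.*

(iii) *$R$ is finite, or $b$ does not take both signs on $\mathcal Y$.*

*If they fail, then $\omega(S)=n$. If they hold, then the quadratic model of Theorem 2.2 exists. If they hold and $R$ is infinite, then $\omega(S)=n-1$.*

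*Proof* Suppose first that $c\ge n-1$. Transversality makes $\mathcal Y$ finite. At a zero $u\in\mathcal Y$ of $b$, the $c+1\ge n$ vectors $Q_1u,\dots,Q_cu,Bu$ would be independent and orthogonal to $u$, which is impossible. So Theorem 2.2 applies, and (i)–(iii) all hold.

Now let $c\le n-2$. If $b$ takes both signs on $\mathcal Y$, then (i)–(iii) all fail and $\omega(S)=n$, by Proposition 2.1.

Otherwise $b$ has no zero on $\mathcal Y$, since transversality would force a change of sign there. If $b<0$ on $\mathcal Y$, then $R$ is empty. If $b>0$ on $\mathcal Y$, then $R$ consists of all matrices of rank at most one in the affine space of (4). In both cases $R$ is algebraic, Theorem 2.2 applies, and (i)–(iii) all hold.

Finally, if $R$ is infinite, then $c\le n-2$, and Proposition 2.1 gives $\omega(S)\ge n-1$. □

**Remark 2.2** When $R$ is infinite in Theorem 2.3, Remark 2.1(a) and the curve in Proposition 2.1 show that affine data require blocks of size $n$. If $R$ is also algebraic, quadratic data thus save exactly one in block size, and higher degrees save nothing more.

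For a bounded solution set there is an explicit model without auxiliary variables.

**Example 2.1 (Bounded spectrahedra)** Let $n\ge3$, and let $S=\{x\mid A(x)\succeq0\}$ be bounded, where $A$ is affine of size $n$ and positive definite somewhere. The range of the linear part of $A$ meets $\mathbb S^n_+$ only at $0$, so it is orthogonal to a positive definite matrix. After a congruence, we may assume that $\operatorname{tr}A(x)\equiv1$.

Let $\mathcal W$ be the bounded set of matrices of trace one whose principal submatrices of size $n-1$ are positive semidefinite. We claim that

$$S=\{x\mid\langle W,A(x)^2-A(x)\rangle\le0,\ \forall W\in\mathcal W\},\tag{9}$$

and that every constraint in (9) is convex.

For convexity, it suffices that $\langle W,\Delta^2\rangle\ge0$ for all traceless $\Delta\in\mathbb S^n$. This inequality follows from [4, 13], and we include a proof. By continuity, assume that the principal submatrices are positive definite. If $W\not\succeq0$, interlacing gives eigenvalues $\mu_1<0<\mu_2\le\dots\le\mu_n$. By Cramer's rule, $\operatorname{tr}W^{-1}<0$, that is, $\sum_{i\ge2}1/\mu_i<1/|\mu_1|$. In an eigenbasis,

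$$\langle W,\Delta^2\rangle=\sum_i\mu_i\Delta_{ii}^2+\sum_{i<j}(\mu_i+\mu_j)\Delta_{ij}^2.$$

The second sum is nonnegative because $\mu_2>|\mu_1|$. The first is nonnegative because

$$\Delta_{11}^2=\Big(\sum_{i\ge2}\Delta_{ii}\Big)^2\le\Big(\sum_{i\ge2}\frac1{\mu_i}\Big)\sum_{i\ge2}\mu_i\Delta_{ii}^2.$$

So the trace-one matrices $X$ with $\langle W,X^2-X\rangle\le0$ for all $W\in\mathcal W$ form a convex set. It contains the rank-one projectors, and hence every $X\succeq0$ of trace one. Conversely, the choices $W=ww^\top$ give $X\succeq X^2\succeq0$. This proves (9).

## 3 Robust Convex Polynomial Models under Ellipsoidal and Polytopic Uncertainty

In this section, we use the preceding results to obtain characterizations that need no genericity. We consider

$$S=\{x\in\mathbb R^p\mid A(x)\succeq0\},\tag{10}$$

where $A$ is affine and $A(\bar x)\succ0$ for some $\bar x$.

**Ellipsoidal uncertainty.** Alternative (a) below is Averkov's condition [2] for a linear section of $\mathbb S^3_+$ to have an SOCP description. Alternative (b) is all that convex polynomial data add.

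**Theorem 3.1 (Characterization for $3\times3$ LMIs)** *Let $A$ in (10) have size 3. Then the following statements are equivalent:*

(i) *$\omega(S)\le2$.*

(ii) *Either (a) $\langle Q,A(x)\rangle\equiv0$ for some nonzero singular $Q\in\mathbb S^3$, or (b) $\langle B,A(x)\rangle\equiv1$ for some $B\succeq0$.*

(iii) *$S$ is a projection of the feasible set of finitely many robust convex quadratic constraints whose uncertainty sets are Euclidean balls.*

*In case (b), one constraint without auxiliary variables suffices.*

*Proof* [(i) ⇒ (ii)] Let $\mathcal A$ be the image of $A$ and $\mathcal L$ its linear span. Then $\omega(\mathcal A\cap\mathbb S^3_+)\le2$. Assume that (a) fails. The determinant has odd degree, so it has a nontrivial zero on every two-dimensional subspace. Hence $\dim\mathcal L^\perp\le1$. Thus $\mathcal L=\mathbb S^3$, or $\mathcal L=Q_1^\perp$ with $Q_1$ nonsingular and, by strict feasibility, indefinite. In both cases the equations of $\mathcal L$ are transversal and $c\le1$.

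Some quadratic form takes both signs on $\mathcal Y$. By Proposition 2.1, the cone $\mathcal L\cap\mathbb S^3_+$ therefore has a section with $\omega=3$. It follows that $\mathcal A\ne\mathcal L$, so $\mathcal A=\{X\in\mathcal L\mid\langle B,X\rangle=1\}$ for some $B$. By the same proposition, $b$ does not take both signs on $\mathcal Y$.

If $c=0$, this means that $B$ is semidefinite. If $c=1$, choose coordinates in which the conic $u^\top Q_1u=0$ is parameterized by $(s^2,st,t^2)$. A nonnegative binary quartic is a sum of squares, so $B$ becomes semidefinite after adding a multiple of $Q_1$. In both cases, $\langle B,A(\bar x)\rangle=1$ forces $B\succeq0$.

[(ii) ⇒ (iii)] In case (a), $Q$ is indefinite of rank two. After a congruence, $X=A(x)$ satisfies $X_{12}=0$. Then $X\succeq0$ if and only if there is $s$ with

$$\begin{pmatrix}X_{11}&X_{13}\\X_{13}&s\end{pmatrix}\succeq0,\qquad\begin{pmatrix}X_{22}&X_{23}\\X_{23}&X_{33}-s\end{pmatrix}\succeq0.$$

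Each condition is a robust linear constraint over a disc.

In case (b), we may assume that $B=\operatorname{diag}(I_r,0)$ with $r\in\{1,2,3\}$. On the hyperplane $\mathcal H:=\{X\mid\langle B,X\rangle=1\}$, put $Y(X):=X-XBX$. We exhibit a cone $L\subset\mathbb S^3_+$, linearly isomorphic to a second-order cone, such that

$$Y(\mathcal H)\subset\operatorname{span}L,\qquad\Delta B\Delta\in L\ \text{ whenever }\langle B,\Delta\rangle=0.\tag{11}$$

- For $r=3$, take $L:=\{Y\mid\sqrt2\,\|Y\|\le\operatorname{tr}Y\}$. Splitting off the trace shows that $Y\in L$ if and only if $\langle W,Y\rangle\ge0$ whenever $\operatorname{tr}W=1$ and $\|W\|\le1$. In particular, $L\subset\mathbb S^3_+$. Every traceless $\Delta\in\mathbb S^3$ satisfies $2\operatorname{tr}\Delta^4=(\operatorname{tr}\Delta^2)^2$, which gives (11).
- For $r=2$, take $L:=\{Y\succeq0\mid Y_{11}=Y_{22},\ Y_{12}=0\}$. In its span, this cone is given by $\|(Y_{11}-Y_{33},2Y_{13},2Y_{23})\|\le Y_{11}+Y_{33}$. The leading $2\times2$ block $P$ of $X\in\mathcal H$ has trace one, so the leading block of $Y(X)$ is $P-P^2=(\det P)I_2$.
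- For $r=1$, let $L\cong\mathbb S^2_+$ consist of the positive semidefinite matrices with zero first row. The first row of $Y(X)$ is zero on $\mathcal H$.

In the last two cases, $2\Delta B\Delta=2Y(X)-Y(X+\Delta)-Y(X-\Delta)$ lies in $\operatorname{span}L$ and is positive semidefinite. This completes the verification of (11).

By (11), the condition $Y(X)\in L$ is a robust convex quadratic constraint on $\mathcal H$ over a Euclidean ball. It implies $X\succeq XBX\succeq0$. Its solution set is closed and convex, and it contains every $uu^\top\in\mathcal H$, since $Y(uu^\top)=0$.

Every positive definite $X\in\mathcal H$ is a convex combination of such matrices. Indeed, $X=\sum_iu_iu_i^\top$ with $u_i:=X^{1/2}e_i$, and a generic orthonormal basis $(e_i)$ gives $b(u_i)>0$ for all $i$. Hence the solution set is $\mathcal H\cap\mathbb S^3_+$. Substituting $X=A(x)$ proves (iii).

[(iii) ⇒ (i)] Euclidean balls have order 2. □

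**Polytopic uncertainty.** A robust constraint over a polytope reduces to the constraints at its vertices. So $\omega(S)=1$ means that $S$ is an affine image of a set defined by finitely many convex polynomial inequalities. For LMIs, neither auxiliary variables nor higher degrees help.

**Theorem 3.2 (Characterization under polytopic uncertainty)** *Let $A$ in (10) have any size. Then $\omega(S)=1$ if and only if $S$ is defined by finitely many convex inequalities of degree at most two in $x$.*

*Proof* Sufficiency is clear, so let $\omega(S)=1$. Normalize the real irreducible factors of $\det A$ to be positive on $\operatorname{int}S=\{x\mid A(x)\succ0\}$. Each factor has only real roots on every line through an interior point, because $\det A$ does.

Call a factor *essential* if its zeros in $\partial S$ form a set of dimension $p-1$. The boundary has dimension $p-1$ near each of its points, so every boundary point is a zero of an essential factor. If all essential factors $h$ are concave, then the inequalities $h\ge0$ define $S$. It thus suffices to show that each of them is concave of degree at most two.

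Let $h$ be essential of degree $e\ge2$, with leading form $h_e$. Then $p\ge2$. Choose a zero $x^*\in\partial S$ of $h$ at which $\nabla h\neq0$ and no other factor vanishes. Near $x^*$, the set $S$ coincides with $\{h\ge0\}$. As $h$ has a smooth real zero, it is irreducible over $\mathbb C$.

First suppose that $e=2$ and $h_2$ is positive semidefinite. Real-rootedness forces $h_2$ to vanish on $\nabla h(\bar x)^\perp$. Then $h$ is a polynomial in one linear function, which contradicts irreducibility.

It remains to exclude two cases: $e=2$ with $h_2$ indefinite, and $e\ge3$. If $p\ge3$, Bertini's theorem provides a real plane that crosses $\partial S$ transversally near $x^*$ and on which $h$ is irreducible of degree $e$. In the first case we can also keep $h_2$ indefinite. We may therefore assume that $p=2$.

Apply Theorem 2.1(ii), with $k=1$, to the curve $\{h=0\}$ and a smooth boundary arc on it. The arc contains no segment, so the points of $J$ have infinitely many tangent directions. Choose $t\in J$ whose tangent direction $d_0$ satisfies $h_e(d_0)\ne0$. Let $\ell\neq0$ be a valid function vanishing at $t$. Then $\ell\ge0$ at all but finitely many real zeros of $h$.

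Fix $o\in\operatorname{int}S$ and write

$$h(o+sd)=h(o)\prod_{i=1}^e(1-s\lambda_i(d)),$$

where $\lambda_1\ge\dots\ge\lambda_e$ are real and continuous in $d$. This formula shows that $h$ has no isolated real zeros. Hence $\ell\ge0$ at all its real zeros. In the first case these zeros form a hyperbola, which lies in no half-plane, and we have a contradiction.

Let $e\ge3$, and scale $\ell$ so that $\ell(o+d)=1-a(d)$ with $a$ linear. If $\lambda_2(d)>0$, then $o+d/\lambda_2(d)$ is a zero of $h$, so $\lambda_2(d)\ge a(d)$. The set $\{\lambda_2>0\}$ is therefore both open and closed in the half-plane $\{a>0\}$.

At $d=t-o$ we have $a=\lambda_1=1$, and this root is simple. So $\lambda_2<a$ there, which forces $\lambda_2\le0$. By connectedness and continuity, $\lambda_2\le0$ on $\{a\ge0\}$. In particular,

$$0\ge\lambda_2(d_0)\ge\lambda_{e-1}(d_0)=-\lambda_2(-d_0)\ge0.$$

Thus $\lambda_2(d_0)=0$, contrary to $h_e(d_0)\ne0$. □

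Our last example shows how a small change of data can move a problem out of reach of ellipsoidal uncertainty.

**Example 3.1 (The threshold for ellipsoidal uncertainty)** Let

$$S_\sigma:=\{X\in\mathbb S^3_+\mid X_{11}+X_{22}+\sigma X_{33}=1\}.$$

By Proposition 2.1 and Theorem 3.1, $\omega(S_\sigma)=2$ for $\sigma\ge0$, whereas $\omega(S_\sigma)=3$ for $\sigma<0$. Within the trace-one hyperplane, $S_1$ is described by one convex quadratic constraint over a five-dimensional ball:

$$\langle W,X^2-X\rangle\le0\quad\text{for all }W\in\mathbb S^3\text{ with }\operatorname{tr}W=1,\ \|W\|\le1.\tag{12}$$

By Corollary 2.1, however, the set $\{X\in\mathbb S^3_+\mid1\le\operatorname{tr}X\le1+\varepsilon\}$ has $\omega=3$ for every $\varepsilon>0$. It has no model under ellipsoids or their intersections, whatever the degrees and the number of auxiliary variables.

The constraint (12) holds strictly at $X=I_3/3$. Its characteristic cone is thus the cone of valid inequalities of $S_1$, which is isomorphic to $\mathbb S^3_+$. By [7], this cone has no SOCP description. So separability cannot be dropped from [6, Theorem 3.1], as long as the objective data are to enter the constraints of the relaxation affinely.

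## 4 Conclusions

We have bounded the range of LMIs that robust convex polynomial problems with affine uncertainty can model. For generic sections of $\mathbb S^n_+$ with infinitely many rank-one matrices, the least block size of the uncertainty sets is $n-1$ when those matrices form a real algebraic set, and $n$ otherwise. For strictly feasible LMIs, we have given complete characterizations in size 3 under ellipsoidal uncertainty and in every size under polytopic uncertainty.

We have not classified the nontransversal sections for $n\ge4$. For sections with only finitely many rank-one matrices, we have not determined in general how far below $n-1$ the value of $\omega$ can fall. It would also be interesting to extend Theorem 3.1 to larger LMIs.
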